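# Finite-Time Escape in the Spherical $p$-Spin Glass: At Large $p$, Rare Trajectories Follow the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its clustered phase, the spherical pure $p$-spin glass leaves an equilibrium state only through exponentially rare fluctuations. Path-integral calculations place these trajectories above the threshold energy, while landscape calculations place them below it, on routes through deep "hub" states. We determine their energy for large $p$, in the regime where the system size diverges at a fixed, long time horizon. At any fixed temperature below the large-$p$ dynamical temperature, a Langevin trajectory conditioned to reach an overlap $q\in(0,1)$ is within any prescribed tolerance of the threshold energy at all overlaps outside a set of measure $p^{-1/2+o(1)}$. The exponential cost of escape stays bounded as $p\to\infty$, whereas routes that avoid the threshold cost at least $p^{1/2-o(1)}$. Deep in the clustered phase, the cost is $(1+o(1))\beta^2$ at inverse temperature $\beta\to\infty$. For every $p\ge3$, we also prove that the time spent a fixed distance above the threshold is bounded independently of the horizon. Horizons that grow with the system size are not treated.

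## I. Introduction

In 1940, Kramers computed the rate at which noise carries a particle over a barrier [1]. His calculation starts from a known mountain pass. In a mean-field glass, exponentially many passes surround each state, and finding the relevant ones is the main difficulty.

One level of the landscape stands out. At the *threshold energy* $E_{\rm th}$, stable states give way to unstable ones [2,3]. Trap models assume that the system must climb to such a common level in order to forget its past [4]. We ask whether the rare trajectories of a microscopic model actually do so.

### A. Escape from a glassy state: state of the art

*Landscape methods –* The Franz–Parisi potential measures the free energy cost of moving away from an equilibrium configuration [5]. Barrat and Franz used it to locate the edge of a basin [6]. Ros, Biroli and Cammarota found that saddles below the threshold surround each deep minimum and lead to nearby, higher minima [7]. Whether chains of such saddles lead far away was left open [8].

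*Dynamical methods –* Rizzo computed finite-time transition rates between equilibrium states and found paths that rise well above the threshold [9]. Charbonneau, Folena, Malatesta, Rizzo and Zamponi introduced a *dynamical potential*, the exponential cost of reaching a given overlap in a given time [10]. Their replica-symmetric solution also overshoots the threshold, which they regard as an artifact. They propose instead that escape stays below the threshold and proceeds through metastable hubs, even as $p\to\infty$. The conditioned problem has since been solved at weak noise for quadratic landscapes [11].

*Rigorous results –* Typical finite-time dynamics is described by closed equations [12,13]. The zero-temperature threshold is attained by Hessian descent [14], cannot be beaten by Lipschitz algorithms [15], and is approached by low-temperature Langevin dynamics [16]. Free energy barriers give exponential bounds on the spectral gap [17,18]. None of these results describes trajectories conditioned on a rare event.

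*The problem –* Escape might thus proceed above, below or along the threshold. For large $p$, we prove that it proceeds along it.

### B. Main results

Configurations are unit vectors in $\mathbb R^N$, and $E(x)$ is the energy per spin. The Langevin dynamics $X_t$ starts from a Gibbs sample $X_0$, and $\mathbf P_{X_0}$ is its law given $X_0$ and the disorder. The clustered phase is $\beta_{\rm d}<\beta<\beta_{\rm s}$. As $p\to\infty$, $\beta_{\rm d}\to\sqrt e$ and $\beta_{\rm s}\to\infty$. Section II gives the definitions.

Throughout, $N\to\infty$ with all other parameters fixed. "With high probability" (w.h.p.) refers to the disorder and $X_0$. We use the first-passage form of the dynamical potential,

$$
V_{t_f}(q)=-\frac1N\log \mathbf P_{X_0}(\mathsf{Esc}),\qquad \mathsf{Esc}=\Big\{\min_{t\le t_f}X_t\cdot X_0\le q\Big\}.
$$

*1. Escape follows the threshold –* Let

$$
\mathcal O_\eta=\{X_t\cdot X_0:\ t\le t_f,\ |E(X_t)-E_{\rm th}|>\eta\}
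$$

be the set of overlaps at which the trajectory is ever off the threshold, and let $|\mathcal O_\eta|$ be its Lebesgue measure.

**Theorem 1.** *Fix $\beta>\sqrt e$ and $\eta,\delta,\alpha\in(0,1)$. There is $p_0$ such that for all $p\ge p_0$, all $q\in(0,1)$ and all sufficiently large fixed $t_f$, w.h.p.*

$$
\mathbf P_{X_0}\big(|\mathcal O_\eta|>p^{-1/2+\delta}\ \big|\ \mathsf{Esc}\big)\le e^{-N},\qquad 
\mathbf P_{X_0}\big(|\mathcal O_\eta|\ge\alpha\big)\le e^{-Np^{1/2-\delta}} .
$$

*2. The cost of escape –* Routes that avoid the threshold have a cost that diverges with $p$. The optimal route does not.

**Theorem 2.** *Let $p\ge3$, $\beta_{\rm d}<\beta<\beta_{\rm s}$ and $q\in(0,1)$. For all sufficiently large fixed $t_f$, w.h.p.*

$$
V_{t_f}(q)\le(\beta+4\beta^{3/4})^2 .
$$

*If also $p(1-q)\ge18\beta$, then w.h.p. $V_{t_f}(q)\ge\beta^2-20\beta^{3/2}$.*

The upper bound depends on neither $p$ nor $q$. Since $\beta_{\rm s}=O(\sqrt{\log p})$, the two bounds give $V_{t_f}(q)=(1+o(1))\beta^2$ when $\beta\to\infty$ within the clustered phase at fixed $q$. The equilibrium energy is $-\beta$, so this is the Arrhenius exponent of a trap model.

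*3. Rare trajectories leave the threshold only locally –* Theorem 1 follows from Theorem 2 and an estimate that applies to any conditioning.

**Theorem 3.** *For $\beta>1$ and $\eta\in(0,1)$ there is $A=A(\beta,\eta)$ with the following property. Let $p\ge3$ satisfy $\beta>\beta_{\rm d}(p)$, put $\Lambda=e^{A\sqrt{\log p}}$, and fix $K\ge1$ and $t_f$. W.h.p., outside an event of $\mathbf P_{X_0}$-probability $e^{-KN}$:*

*(a) the times $t\le t_f$ with $E(X_t)>E_{\rm th}+\eta$ have measure at most $K\Lambda$;*

*(b) the positions $X_t$, $t\le t_f$, with $|E(X_t)-E_{\rm th}|>\eta$ are covered by $K\Lambda$ balls of radius $\Lambda\sqrt{\log(2K)/p}$.*

Part (a) applies directly to the fixed-time ensemble of Ref. [10], including its case $p=3$.

**Corollary 4.** *Let $p\ge3$, $\beta>\beta_{\rm d}$, $|q|<1$ and $\eta,\delta\in(0,1)$. There is $t_0=t_0(p,\beta,q,\eta)$ such that the following holds for each fixed $t_f\ge1$, w.h.p. Conditionally on $|X_{t_f}\cdot X_0-q|\le\delta$, the time spent above $E_{\rm th}+\eta$ is at most $t_0$, with probability at least $1-e^{-N}$.*

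A limiting energy profile in the variable $t/t_f$ therefore cannot exceed the threshold. This confirms that the overshoot extrapolated in Ref. [10] is an artifact.

### C. Structure of the paper

Section II defines the model and collects standard tools. Section III gives two constraints on rare trajectories: they can visit few deep states, and they are almost always in local equilibrium. Section IV derives the theorems from these constraints, and Sec. V discusses what remains open. The appendices prove the technical statements of Sec. III.

## II. Methods

### A. The spherical $p$-spin glass

Let $G$ have independent $\mathcal N(0,1/N)$ coordinates in an orthonormal basis of $\mathrm{Sym}^p\mathbb R^N$. We identify a symmetric tensor with its polynomial, $G(x)=\langle G,x^{\otimes p}\rangle$, and write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. The energy is $E=-G$. The Gibbs measure $\pi$ on the unit sphere has density proportional to $e^{N\beta G}$. Inverse temperatures in Ref. [10] are $\sqrt2$ times ours, and energies there are ours divided by $\sqrt2$.

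With $\nabla_S$ the spherical gradient and $B$ a standard Brownian motion, the dynamics is

$$
dX=b(X)\,dt+dW,\qquad p\,b(x)=\beta\nabla_SG(x)-\tfrac{N-1}{N}x,\qquad dW=\sqrt{\tfrac2{pN}}\,(1-XX^{\mathsf T})\,dB. \tag{1}
$$

Time is scaled so that one unit corresponds to displacements of order $p^{-1/2}$, the correlation length of $G$. Given $G$, we write $\mathbf P_x$ for the law started at $x$ and $\mathbf P$ for the two-sided stationary law, which is reversible. We set $m_t(x)=\mathbf E_xX_t$. The letter $C$ denotes absolute constants that may change from line to line.

### B. Transitions and threshold energy

The transition points are

$$
\beta_{\rm d}^2=\frac{(p-1)^{p-1}}{p(p-2)^{p-2}}\in(1,e),\qquad \beta_{\rm s}^2=\inf_{0<r<1}\frac{-r-\log(1-r)}{r^p}.
$$

For $0\le u\le p$, put $c=1-u/p$ and

$$
e_\infty=2\sqrt{\tfrac{p-1}p},\qquad k(u)=c^{p-1},\qquad \kappa(u)=-k'(u),\qquad z(u)=\beta u\sqrt{\kappa(u)} .
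$$

For $\beta>\beta_{\rm d}$, the threshold energy is $E_{\rm th}=-e_{\rm th}$, where

$$
e_{\rm th}=\min_{0\le u\le p}\mathcal E(u),\qquad \mathcal E(u)=e_\infty c^{p/2}+\beta\,(1-c^p-u\,c^{p-1}). \tag{2}
$$

One computes $\mathcal E'=\sqrt\kappa\,(z-1)$, and $z$ increases on $[0,2]$ and decreases afterwards. At $\beta=\beta_{\rm d}$ and $u=p/(p-1)$, we have $z=1$ and $\mathcal E=\beta$. For larger $\beta$, at the same $u$, we have $z>1$ and $\mathcal E<\beta=\mathcal E(p)$. Hence the minimum is attained at the first root $u_{\rm th}\le p/(p-1)$ of $z=1$. This is the marginality condition of Ref. [2], and Eq. (2) reproduces the value $-0.831$ of Ref. [10] in its units.

These formulas extend continuously to $p=\infty$, with $c=1$, $c^p=k=\kappa=e^{-u}$ and $\mathcal E(\infty)=\beta$.

### C. Standard tools

*Regularity –* Let $L=L_0\sqrt{\log p}$, with $L_0$ a large absolute constant. Call $G$ *regular* if, everywhere on the sphere,

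$$
|G|\le L,\qquad|\nabla_SG|\le L\sqrt p,\qquad\|\nabla_S^2G\|_{\rm op}\le Lp .
$$

This holds w.h.p. Indeed, for orthonormal $x,v$, the variable $\langle G,x^{\otimes(p-j)}\otimes v^{\otimes j}\rangle$ has variance $1/(N\binom pj)$. Take a union bound over a net of mesh $p^{-2}$ for $j=0,1,2$. The discretization error is controlled by Banach's theorem that the multilinear norm of $G$ equals $\max|G|$ [19].

*Concentration –* For regular $G$, the Bakry–Émery gradient bound [20] says that the semigroup over time $t$ multiplies Lipschitz constants by at most $e^{\beta Lt}$. Let $F=F(X_s,X_{s'})$, with $s,s'\le t$, be $D\sqrt p$-Lipschitz in each argument. Its Doob martingale has quadratic variation at most $8D^2te^{2\beta Lt}/N$, so

$$
\mathbf P_x(|F-\mathbf E_xF|>\lambda)\le2\exp\!\big(-N\lambda^2e^{-2\beta Lt}/16D^2t\big). \tag{3}
$$

Under the same curvature bound, Wang's Harnack inequality [21] gives a constant $C_1=C_1(p,\beta)$ such that

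$$
(\mathbf E_yf(X_1))^2\le e^{C_1N}\,\mathbf E_xf(X_1)\qquad\text{for all }x,y\text{ and }0\le f\le1. \tag{4}
$$

*Speed –* For regular $G$, the process $(t+p|X_s-x|^2)^{1/2}$ has drift at most $\beta L+t^{-1/2}$ and quadratic variation rate at most $2/N$. Therefore

$$
\mathbf P_x\Big(\sup_{s\le t}\sqrt p\,|X_s-x|>\beta Lt+2\sqrt t+\lambda\Big)\le e^{-N\lambda^2/4t}. \tag{5}
$$

*Planting –* In the planted model, $x_0$ is uniform and $G=\tilde G+\beta x_0^{\otimes p}$, where $\tilde G$ is an independent copy of the disorder. The true law of $(G,X_0)$ has density $\mathbb EZ/Z$ with respect to this model, where $Z=\int e^{N\beta G}$. For $\beta<\beta_{\rm s}$, the density is $e^{o(N)}$ w.h.p., because the quenched and annealed free energies agree [22]. Events of exponentially small planted probability thus have vanishing true probability. See Ref. [23] for this technique.

## III. Dynamical Potential Calculation

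### A. Few deep states can be visited

Given a subspace $\mathcal K_0$ of bounded dimension, define the Krylov spaces

$$
\mathcal K_{j+1}=\mathcal K_j+\operatorname{span}\{\nabla G(x):x\in\mathcal K_j\}.
$$

For fixed $j$, their dimension is bounded in $N$. Write $\Delta(x)=G(x)-e_\infty|x|^p$, which is positive when $x$ lies deeper than the zero-temperature threshold.

The next lemma is a large-deviation form of the algorithmic threshold of Refs. [14,15]. Its proof adapts matrix tridiagonalization [24] and Gaussian conditioning [25] to tensors.

**Lemma 5.** *Let $\mathcal K_0$ be independent of $G$, and fix $\ell$. There is a random symmetric tensor $S$ such that $\Delta(x)\le S(x)$ on $\mathcal K_\ell$ and $\mathbb P(|S|^2>s)\le C_2e^{-Ns/4}$, with $C_2$ independent of $N$ and $s$.*

*Proof.* Put $\mathcal K_{-1}=0$ and $U_j=\mathcal K_j\ominus\mathcal K_{j-1}$. Let $x^{(j)}$ and $x_{\le j}$ be the projections of $x$ on $U_j$ and $\mathcal K_j$. Define

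$$
\mathcal A_j=\mathrm{Sym}^{p-1}\mathcal K_j\ominus\mathrm{Sym}^{p-1}\mathcal K_{j-1},\qquad a_j(x)=x_{\le j}^{\otimes(p-1)}-x_{\le j-1}^{\otimes(p-1)}\in\mathcal A_j .
$$

Let $\mathcal B_j\subset\mathrm{Sym}^p\mathcal K_j$ be spanned by the monomials with at least two factors in $U_j$. Classifying monomials by the level of their second-highest factor shows that the blocks $\mathcal B_j$ and $\mathcal A_j\cdot\mathcal K_j^\perp$ are all mutually orthogonal.

The component of $G$ in $\mathcal A_j\cdot\mathcal K_j^\perp$ is encoded isometrically by the map

$$
\Gamma_j:\mathcal A_j\to\mathcal K_j^\perp,\qquad \Gamma_ja=\sqrt p\,\Pi_{\mathcal K_j^\perp}G(a,\cdot),
$$

whose range is $U_{j+1}$. For $x\in\mathcal K_\ell$ we thus have

$$
G(x)=\sum_{j<\ell}\sqrt p\;x^{(j+1)}\cdot\Gamma_ja_j(x)+\sum_{j\le\ell}G_{\mathcal B_j}(x). \tag{6}
$$

The space $\mathcal K_j$ is determined by $\mathcal K_0$ and the blocks of lower level. Given these, $\Gamma_j$ and $G_{\mathcal B_j}$ have independent $\mathcal N(0,1/N)$ entries.

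Let $O_j$ be the isometry in the polar decomposition of $\Gamma_j$, and let $S$ have blocks $\Gamma_j-O_j$ and $G_{\mathcal B_j}$. The norm $|\Gamma_j-O_j|$ is the distance from $\Gamma_j$ to the set of isometries. Like $|G_{\mathcal B_j}|$, it is a 1-Lipschitz function of the entries with mean $O(N^{-1/2})$. Gaussian concentration, applied level by level, gives $\mathbb Ee^{N|S|^2/4}\le C_2$.

With $q_j=|x_{\le j}|^2$, Eq. (6) gives

$$
G(x)-S(x)\le\Psi(x):=\sum_{j<\ell}\sqrt{p\,(q_j^{p-1}-q_{j-1}^{p-1})(q_{j+1}-q_j)} .
$$

Put $h(s)=s^{p/2}$ and $h_j=h(q_j)$, and let

$$
D_j=h_j-h_{j-1}-h'(q_{j-1})(q_j-q_{j-1})\ge0 .
$$

Since $p(p-1)s^{p-2}=e_\infty^2h'(s)^2$ and $h'$ increases, the $j$th term of $\Psi$ is at most

$$
e_\infty\sqrt{(h_j-h_{j-1})(h_{j+1}-h_j-D_{j+1})} .
$$

Apply the arithmetic–geometric mean inequality and sum, using $D_0=h_0$. This yields

$$
\Psi(x)\le e_\infty|x|^p-\sigma(x),\qquad\sigma(x)=\frac{e_\infty}2\sum_{j\le\ell}D_j\ge0, \tag{7}
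$$

which proves the lemma. ∎

The deficit $\sigma$ also absorbs a planted state, provided the starting point is far enough from it. The argument is related to the limits on first-order estimation in Ref. [26].

**Lemma 6.** *Consider the planted model with $\beta\ge1$, and put $u_1=30\beta$. Let $\mathcal K_0$ be independent of $\tilde G$ and spanned by a unit vector of overlap $e^{-u_1/p}$ with $x_0$, together with boundedly many independent standard Gaussian vectors. For fixed $\ell$ and $\delta>0$, outside an event of exponentially small probability,*

$$
\Delta(x)\le-2^{-p-3}|x\cdot x_0|^p+\delta\qquad\text{for all }x\in\mathcal K_\ell,\ |x|\le1 .
$$

The dynamics stays close to a Krylov space even on rare events.

**Lemma 7.** *Fix $t_f,\tau,l,\delta,K$. One can choose $\ell$, and a space $\mathcal K_0$ spanned by $X_0$ and boundedly many increments of $B$ and of auxiliary Brownian motions, with the following property. For regular $G$, there is an event for $B$ of probability at least $1-e^{-KN}$ on which, for any $l$ pairs $(r_i,t_i)\in[0,t_f]\times[0,\tau]$ chosen as functions of $G$ and $X$, all the points $m_{t_i}(X_{r_i})$ lie within $\delta$ of the unit ball of $\mathcal K_\ell$ with probability at least $1/2$ over the auxiliary noise.*

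Both lemmas are proved in Appendix A.

**Proposition 8.** *Fix $\eta'\in(0,1]$, $K\ge1$, $t_f$ and $\tau$, and let $l=\lceil100(K+2\beta L)/\eta'^2\rceil$. W.h.p., outside an event of $\mathbf P_{X_0}$-probability $e^{-KN}$, the points $m=m_t(X_r)$ with $r\le t_f$, $t\le\tau$ and $\Delta(m)\ge\eta'$ are covered by $2l$ balls of radius $\sqrt{2\log l/p}$.*

*Proof.* First take $X_0$ uniform. Suppose that $G$ is regular and that $l$ such points satisfy $|m_i\cdot m_j|^p\le1/l$ for $i\ne j$. Approximate them by points $m_i'\in\mathcal K_\ell$, using Lemma 7 with $\delta$ small. Lemma 5 gives

$$
l\eta'/2\le\Big\langle S,\sum_i m_i'^{\,\otimes p}\Big\rangle\le|S|\sqrt{3l}.
$$

Such a family therefore exists with probability at most $2C_2e^{-Nl\eta'^2/48}$, plus a term of arbitrarily large exponential rate.

For regular $G$, the Gibbs density is at most $e^{2\beta LN}$. With a Gibbs start, the probability is thus at most $e^{-(K+1)N}$, and Markov's inequality gives the bound $e^{-KN}$ conditionally on $(G,X_0)$.

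If no such family exists, a maximal family with $|m_i\cdot m_j|^p\le1/l$ has fewer than $l$ members. Every other point has $|m\cdot m_i|^p>1/l$ for some $i$, and so lies within $\sqrt{2\log l/p}$ of $\pm m_i$. ∎

### B. Local equilibrium

Bounded entropy production should force local equilibrium [27], and hence the Thouless–Anderson–Palmer (TAP) equations [28]. We need a version that survives conditioning, in the spirit of the superexponential estimates of Ref. [29].

For a window length $\tau\ge1$, put $M=e^{\beta L\tau}$ and $\epsilon=M^{-a}$, where $a$ is a large absolute constant. Consider the observables

$$
\Phi_0(x,y)=G(x),\qquad\Phi_1(x,y)=p(1-x\cdot y),\qquad\Phi_2(x,y)=p\,x\cdot b(y).
$$

Call a time $r$ *quiet* if, for $i=0,1,2$, all $|r'-r|\le\tau$ and all $|s|,|s'|\le2\tau$,

$$
\big|\Phi_i(X_{r'+s},X_{r'+s'})-\mathbf E[\Phi_i(X_{r'+s},X_{r'+s'})\mid X_{r'}]\big|\le\epsilon .
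$$

Near a quiet time, both the future and the past look like typical runs of the dynamics.

**Proposition 9.** *Fix $K\ge1$ and $t_f$. For regular $G$ and large $N$, outside an event of $\mathbf P$-probability $e^{-KN}$, all but $M^CK$ of the integer unit intervals meeting $[0,t_f]$ contain only quiet times.*

**Proposition 10.** *For $\beta>1$ and $\eta\in(0,1)$ there is $\tau=\tau(\beta,\eta)$ with the following property. For every $p\ge3$ with $\beta>\beta_{\rm d}(p)$, w.h.p. over $G$, every quiet time $r$ satisfies:*

*(i) $G(X_r)\ge e_{\rm th}-\eta$;*

*(ii) $\Delta(m_t(X_r))\ge-\eta$ for some $t\le\tau$;*

*(iii) if $G(X_r)\ge e_{\rm th}+\eta$, then $\Delta(m_t(X_r))\ge\eta':=\eta^2/(100\beta)$ for some $t\le\tau$.*

It is essential that $\tau$ does not depend on $p$. Both propositions are proved in Appendix C.

## IV. Analytical Results

### A. Excursions from the threshold

*Proof of Theorem 3.* Take $\tau$ from Proposition 10, so that $M=\exp(O_{\beta,\eta}(\sqrt{\log p}))$. By Markov's inequality, the estimate of Proposition 9 holds w.h.p. conditionally on $X_0$, after increasing $K$ by a constant. Part (a) then follows from Proposition 10(i).

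For (b), first consider quiet times at which the energy is off the threshold. By Proposition 10(i) and (iii), some $m_t(X_r)$ then has $\Delta\ge\eta'$. Equation (5) gives $|m_t(X_r)-X_r|\le M/\sqrt p$. Proposition 8 therefore covers these positions by $2l$ balls of radius $(M+\sqrt{2\log l})/\sqrt p$.

The other times lie in $M^CK$ unit intervals. In each unit interval, mark the successive times at which the path has moved by $M/\sqrt p$ since the previous mark, or since the start of the interval. By Eq. (5), each new mark has conditional probability at most $e^{-N}$. Outside an event of probability $O(e^{-(K+2)N})$, there are thus at most $K+2$ marks in all. The remaining positions are then covered by $M^CK+K+2$ balls of radius $M/\sqrt p$. Choosing $A$ large completes the proof. ∎

*Proof of Corollary 4.* For regular $G$, the band $\{y:|y\cdot X_0-q|\le\delta\}$ has Gibbs measure at least $e^{-2\beta LN-o(N)}(1-q^2)^{N/2}$. Integrate Eq. (4) over $y\sim\pi$ and apply it to the last unit of time. The conditioning event then has probability at least $e^{-K_0N}$, with $K_0\ge0$ depending only on $p,\beta,q$. Use Theorem 3(a) with $K=K_0+1$. ∎

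### B. The cost of escape

*Proof of Theorem 2, upper bound.* We push the system a short distance from its state and then release it.

**Step 1: the push.** Let $\theta$ be the angle from $x_0=X_0$, and let $\hat n$ be the unit tangent vector pointing away from $x_0$. Put

$$
\theta_1=\arccos e^{-u_1/p}\le\sqrt{2u_1/p},\qquad f(\theta)=\beta^2\cos^{p-1}\theta\,\sin\theta .
$$

Define a path law $\mathbf Q$ as follows. Until the first time $\zeta$ at which $\theta=\theta_1$, replace the drift term $\frac\beta p\nabla_SG$ by $(f+\beta/\sqrt p)\,\hat n$. After $\zeta$, run Eq. (1). The first phase does not depend on $G$.

In the planted model, $\frac\beta p\nabla_SG=\frac\beta p\nabla_S\tilde G-f\hat n$. By Girsanov's theorem, the relative entropy of $\mathbf Q$ with respect to $\mathbf P_{x_0}$ is $\frac{pN}4\|w\|^2$, where

$$
w=\Big(2f+\frac\beta{\sqrt p}\Big)\hat n-\frac\beta p\nabla_S\tilde G,\qquad\|w\|^2=\mathbf E_{\mathbf Q}\int_0^\zeta|w|^2\,dt .
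$$

Before $\zeta$, the angle has drift at least $f+\beta/\sqrt p$ and noise of variance $O(1/N)$. So $\zeta$ is below a fixed constant with probability tending to one. Itô's formula for $\theta$ and for $\frac{\beta^2}p(1-\cos^p\theta)$ gives

$$
\|1\|^2\le\sqrt{2u_1}/\beta,\qquad\|f\|^2\le\beta^2/p+o(1).
$$

At each point, $N|\nabla_S\tilde G|^2/p$ is chi-square with $N-1$ degrees of freedom. Jensen's inequality then gives

$$
\mathbb E\exp\!\big(N\|\nabla_S\tilde G\|^2/(4p\|1\|^2)\big)\le2^{N/2}.
$$

Hence $\|\nabla_S\tilde G\|^2\le2p\|1\|^2$, except with exponentially small probability. By planting and the triangle inequality, w.h.p.

$$
\frac{\sqrt p}2\|w\|\le\beta+\frac{1+\sqrt2}2\,\beta^{1/2}(2u_1)^{1/4}+o(1)\le\beta+3.5\,\beta^{3/4}. \tag{8}
$$

**Step 2: the release.** Take $\eta=2^{-p-5}(q/2)^p$ and the corresponding $\tau$ from Proposition 10. By Eq. (4), an event for the path after time $\zeta+1$ has $\mathbf Q$-probability at most $e^{C_1N/2}$ times the square root of its stationary probability. Proposition 9 with $K=C_1+1$ thus provides a quiet time $r>\zeta$, bounded independently of $N$, with $\mathbf Q$-probability tending to one.

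Proposition 10(ii) gives $t\le\tau$ with $\Delta(m_t(X_r))\ge-\eta$. Apply Lemma 7 to the dynamics started at $X_\zeta$, and then Lemma 6, transferred by planting. With probability tending to one, they force

$$
|m_t(X_r)\cdot x_0|\le q/2 .
$$

Equations (3) and (5), on a fine grid of times, show that $X_{r+t}\cdot x_0$ is within $q/2$ of $m_t(X_r)\cdot x_0$, simultaneously for all bounded $r>\zeta$ and $t$. Hence $\mathbf Q(\mathsf{Esc})\to1$ in probability for large fixed $t_f$.

The entropy inequality

$$
-\log\mathbf P_{x_0}(\mathsf{Esc})\le\frac{\tfrac{pN}4\|w\|^2+\log2}{\mathbf Q(\mathsf{Esc})}
$$

and Eq. (8) complete the proof. ∎

*Proof of Theorem 2, lower bound.* This is the usual Franz–Parisi bottleneck argument [5,17,23]. Measure distances in units of $p^{-1/2}$, and put $\varrho_0=1/(2\beta)$ and $\varrho=2\sqrt\beta$.

The increments of $\tilde G$ satisfy $\mathbb E(\tilde G(y)-\tilde G(y'))^2\le p|y-y'|^2/N$. The Sudakov–Fernique inequality and Gaussian concentration give $|\tilde G|\le2s$ on the ball of any fixed radius $s$ about $x_0$, except with exponentially small probability.

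In the planted model we therefore have $\beta G\ge\beta^2-2$ on the ball of radius $\varrho_0$. On the annulus with radii $\varrho$ and $3\varrho$, we have $G\le7\varrho$. The volume of the annulus is at most $(3\varrho/\varrho_0)^N$ times that of the ball. Thus, w.h.p.,

$$
\pi(\text{annulus about }X_0)\le e^{-N(\beta^2-19\beta^{3/2})}\,\pi(\text{ball about }X_0).
$$

Call points with this property *confined*, and choose a maximal $2\varrho_0$-separated set of confined points. Their balls are disjoint, so the union $\mathcal U$ of their annuli has $\pi(\mathcal U)\le e^{-N(\beta^2-19\beta^{3/2})}$.

Since $p(1-q)\ge18\beta$, an escaping path from a confined point travels a distance at least $3\varrho$. By Eq. (5), it lies in $\mathcal U$ at some time of a fixed fine grid, except on an event of arbitrarily large exponential rate. Stationarity, a union bound over the grid and Markov's inequality give the claim. ∎

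### C. The escape path

*Proof of Theorem 1.* For large $p$, we have $\beta_{\rm d}<\beta<\beta_{\rm s}$. The overlap with $X_0$ is 1-Lipschitz. By Theorem 3(b), outside an event of probability $e^{-KN}$,

$$
|\mathcal O_\eta|\le2K\Lambda^2\sqrt{\log(2K)/p},\qquad\Lambda=p^{o(1)} .
$$

For the first claim, take $K=(\beta+4\beta^{3/4})^2+1$ and divide by $\mathbf P_{X_0}(\mathsf{Esc})$, using Theorem 2. For the second, take $K=p^{1/2-\delta}$, which gives $|\mathcal O_\eta|\le p^{-\delta+o(1)}<\alpha$. ∎

## V. Discussion and Speculations

The proof explains why the threshold is selected. Remaining above it requires dissipation, which has a cost per unit time. Finding a state below it requires an atypical Krylov space, which has a cost per state. A macroscopic change of overlap crosses about $\sqrt p$ correlation lengths, so either cost accumulates. A single push out of the initial state, followed by free relaxation, has bounded cost.

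Theorem 1 is compatible with the fibers and sub-threshold saddles found in Refs. [6,7,10], as long as they lie in the exceptional set near the initial state. What it excludes, at large $p$ and finite horizon, is that a route through such states accomplishes the decorrelation.

Two questions remain open here. For small $p$, including $p=3$, we have excluded only a sustained overshoot of the threshold, and a sub-threshold route may still be optimal. On exponentially long time scales, the system can wait in each intermediate state, so costs need not add. Our argument does not cover that regime, nor does it decide whether distant deep states are connected below the threshold. We expect that they are not, but we have no proof.

## Appendix A: Krylov spaces

*Proof of Lemma 6.* Keep the notation of Lemma 5. We first show that the deficit controls each level:

$$
h_j\le3^{j+1}\sigma(x). \tag{A1}
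$$

If $h_j=\lambda h_{j-1}$ with $h_{j-1}>0$, then

$$
h'(q_{j-1})(q_j-q_{j-1})=h_{j-1}\,\tfrac p2(\lambda^{2/p}-1)\le h_{j-1}\,\tfrac32(\lambda^{2/3}-1)\le h_{j-1}\,\tfrac{\lambda+1}2 .
$$

So $h_j\le3h_{j-1}+2D_j$, which is also true when $h_{j-1}=0$. Iterating, with $e_\infty>8/5$, proves Eq. (A1).

The blocks of $\tilde G$ are conditionally Gaussian, as before. Outside an event of exponentially small probability, each $\tilde\Gamma_j$ is as close as we wish to an isometry with range orthogonal to $x_0$. Likewise, each $\tilde G_{\mathcal B_j}$ is as small as we wish, and $|x_0^{(0)}|$ is as close as we wish to $e^{-u_1/p}$. There are finitely many levels, so we omit these errors, whose total can be made smaller than $\delta$.

Put

$$
\alpha_j=|x_0^{(j)}|,\qquad\rho_j^2=\sum_{i\le j}\alpha_i^2,\qquad s_j=|a_j(x_0)|=(\rho_j^{2p-2}-\rho_{j-1}^{2p-2})^{1/2}.
$$

Let $y_j$ be the component of $x_0$ orthogonal to $\mathcal K_j$, so that $|y_j|^2\le2u_1/p$. Then

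$$
\Gamma_j=\tilde\Gamma_j+\beta\sqrt p\;y_j\otimes a_j(x_0).
$$

The singular values of $\Gamma_j$ are at least one, and its range is $U_{j+1}$. Hence

$$
\alpha_{j+1}\le|\Gamma_j^{\mathsf T}y_j|\le\frac{2\beta u_1}{\sqrt p}\,s_j .
$$

Let $\gamma=4\beta u_1e^{-u_1/3}<1/100$, and note that $s_0\le\alpha_0^{p-2}\le e^{-u_1/3}$. We claim that $s_j\le\gamma^js_0$. If this holds up to $j$, then $\rho_{j+1}^2\le\alpha_0^2(1+\gamma^2/2p)$, so $\rho_{j+1}^{p-2}\le2e^{-u_1/3}$. Therefore

$$
s_{j+1}\le\sqrt p\,\rho_{j+1}^{p-2}\alpha_{j+1}\le\gamma s_j ,
$$

which proves the claim. It also follows that $\alpha_j\le\gamma^j$.

In Eq. (6), $\tilde G$ contributes at most $\Psi(x)$. The planted terms with top level $j$ pair components of $\beta x_0^{\otimes p}$ and $x^{\otimes p}$ within $\mathrm{Sym}^p\mathcal K_j\ominus\mathrm{Sym}^p\mathcal K_{j-1}$. They contribute at most

$$
\beta(\rho_j^{2p}-\rho_{j-1}^{2p})^{1/2}h_j\le2\beta s_jh_j .
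$$

By Eq. (A1), their sum is at most $\sigma/2$. Equation (7) now gives $\Delta(x)\le-\sigma/2$. Finally,

$$
|x\cdot x_0|\le\sum_j\alpha_jh_j^{1/p}\le2(3\sigma)^{1/p},
$$

and the lemma follows. ∎

*Proof of Lemma 7.* We use the standard exponential approximation of a diffusion [30, Sec. 5.6], checking that it is dimension-free. Write $\nabla_SG(x)=\nabla G(x)-pG(x)x$, and extend the coefficients of Eq. (1) to $\mathbb R^N$ by evaluating them at $x/\max(1,|x|)$. For regular $G$, the drift is bounded and Lipschitz. The matrix $1-xx^{\mathsf T}$ is bounded in operator norm and Lipschitz in Hilbert–Schmidt norm. All constants are independent of $N$.

Let $Y$ be the Euler scheme driven by $B$. After $j$ steps, it lies in the space $\mathcal K_j$ generated by $X_0$ and the grid increments of $B$. Stop when $Y$ first moves by $\rho$ within one step. Until then, Itô's formula shows that

$$
e^{-C_3Nt}(\rho^2+|X_t-Y_t|^2)^N
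$$

is a supermartingale, for some $C_3=C_3(p,\beta)$. An error $\delta'$ before stopping thus has probability at most $e^{C_3Nt_f}(\rho/\delta')^{2N}$. Choose $\rho$ small, and then the mesh small enough that stopping has probability at most $e^{-(K+1)N}$. Then $X$ stays within $\delta'+\rho$ of the grid values of $Y$, outside an event of probability $e^{-KN}$.

For each $i$, normalize the grid value approximating $X_{r_i}$, and run $n$ further Euler schemes from it with auxiliary noises. Their average at the grid time nearest $t_i$ lies in $\mathcal K_\ell$ for a fixed $\ell$. The map $m_t$ is Lipschitz, and an average of $n$ exact runs is within $n^{-1/2}$ of its mean in $L^2$. Taking $n$ large and the errors above small proves the lemma. ∎

## Appendix B: Response identities

For a starting point $x$ and $0\le s\le t$, write $m_t=m_t(x)$ and

$$
d=p(1-\mathbf E_xX_t\cdot X_s),\qquad\bar d=p(1-m_t\cdot m_s),\qquad R=\tfrac p2\,\partial_s\mathbf E_x[X_t\cdot W_s].
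$$

The representation $X_t=m_t+\int_0^tDm_{t-s}(X_s)\,dW_s$ shows that $|R|\le e^{\beta Lt}$.

**Lemma 11.** *Fix $p,\beta,\tau,\epsilon$. W.h.p., for all $x$ and all $t\le\tau$, the following hold up to an error $\epsilon$:*

$$
\mathbf E_xG(X_t)-G(m_t)=\beta\int_0^t[k(d)-k(\bar d)]\,R\,ds, \tag{B1}
$$

$$
\mathbf E_x[(X_t-m_t)\cdot\nabla G(X_t)]=\beta\int_0^t[k(d)-k(\bar d)+\kappa(d)(\bar d-d)]\,R\,ds. \tag{B2}
$$

*Proof.* Constants here may depend on $p,\beta,\tau$. We prove, for $\vartheta\in[0,1]$ and up to an arbitrarily small error, that

$$
\mathbf E_xG\big(m_t+\vartheta(X_t-m_t)\big)-G(m_t)=\beta\vartheta\int_0^t\big[k(\bar d+\vartheta(d-\bar d))-k(\bar d)\big]R\,ds. \tag{B3}
$$

Both sides are polynomials in $\vartheta$ of degree at most $p$. Equations (B1) and (B2) are their values and derivatives at $\vartheta=1$.

Fix $x,t,\vartheta$. Run $n$ conditionally independent copies $X^i$ from $x$, and define

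$$
\bar X=\frac1n\sum_iX^i_t,\qquad\Theta=\frac1n\sum_i\big(\bar X+\vartheta(X_t^i-\bar X)\big)^{\otimes p}-\bar X^{\otimes p}.
$$

Let $\mathcal M^j=\int_0^tD\phi(X^j_s)\,dW^j_s$, where $\phi(y)=y^{\otimes p}$.

Girsanov's theorem gives the joint density of $G$ and the paths relative to Lebesgue measure and spherical Brownian motions. The tensor $\Theta$ depends only on the paths, so the translation $G\to G+\lambda\Theta$ preserves the reference measure. Consequently, for every real $\lambda$,

$$
\mathbb E\exp\!\big(-N\lambda\mathcal Z-N\lambda^2\mathcal V/2\big)=1, \tag{B4}
$$

where

$$
\mathcal Z=\langle G,\Theta\rangle-\frac\beta2\sum_j\langle\Theta,\mathcal M^j\rangle,\qquad
\mathcal V=|\Theta|^2+\frac{\beta^2}{2p}\sum_j\int_0^t|\nabla_S\Theta(X_s^j)|^2ds .
$$

Condition on a regular $G$. By Eq. (3), all overlaps among the $X^i_s$ and $W^j_s$ that we need concentrate. For $W$, use $W_s=X_s-x-\int_0^sb(X_r)\,dr$. The overlap $X_t^i\cdot X_s^j$ concentrates at $1-d/p$ if $i=j$, and at $1-\bar d/p$ otherwise. The overlap $X_t^i\cdot W_s^j$ concentrates at $\frac2p\int_0^sR$ if $i=j$, and at zero otherwise.

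Substituting these values gives $|\Theta|^2=O(1/n)$ and $\nabla\Theta(X_s^j)=\sum_i\omega_{ij}X_t^i$. Here $\omega_{ij}=O(n^{-2})$ for $i\ne j$, and

$$
\omega_{jj}=\frac{p\vartheta}n\big[k(\bar d+\vartheta(d-\bar d))-k(\bar d)\big]+O(n^{-2}).
$$

Thus $\mathcal V=O(1/n)$.

By the Itô isometry, $\mathcal M^j$ is approximated in $L^2$ by its Riemann sums, uniformly in $N$. Inserting the overlaps into these sums shows that $\frac\beta2\sum_j\langle\Theta,\mathcal M^j\rangle$ equals the right side of Eq. (B3), up to $O(1/n)$. Also, $\langle G,\Theta\rangle$ equals the left side up to $O(n^{-1/2})$ in $L^1$.

Suppose Eq. (B3) fails by $\delta$ for this $G$. For large $n$ and $N$, with conditional probability at least $1/2$, the variable $\mathcal Z$ then has the sign of the error, $|\mathcal Z|\ge\delta/2$, and $\mathcal V=O(1/n)$. Optimizing $\lambda$ in Eq. (B4) bounds the probability of such $G$ by $4e^{-c_0n\delta^2N}$, with $c_0>0$ independent of $n$.

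Since $n$ is arbitrary, we may take a union bound over a net of values of $(x,t,\vartheta)$. For regular $G$, both sides of Eq. (B3) are equicontinuous in these variables, uniformly in $N$. Indeed, $d$, $\bar d$ and $\int_0^sR$ are built from expectations of Lipschitz two-time observables and are Lipschitz in $s$, so one can integrate by parts. This extends the bound from the net to all values. ∎

## Appendix C: Quiet times and the TAP equations

*Proof of Proposition 9.* Cut off the observables $\Phi_i$ smoothly where $\sqrt p\,|x-y|>M$. By regularity, they become $M^C\sqrt p$-Lipschitz. By Eq. (5), the cutoff changes their conditional expectations by $o(1)$.

Let $F$ be one of the variables in the definition of a quiet time, and put $F_1=\mathbf E[F\mid X_s,\ s\le r']$. By Eq. (3), the event $|F-F_1|>\epsilon/4$ has probability at most $e^{-N/M^C}$, conditionally on the past of $r'$. By reversibility, the event $|F_1-\mathbf E[F\mid X_{r'}]|>\epsilon/4$ obeys the same bound, conditionally on the future of $r'$.

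Impose these conditions on a grid of times of mesh $M^{-C}$. Equation (5) controls the cutoff and the motion between grid times, outside further events of the first kind. The conditional expectations are Lipschitz in $X_{r'}$ and Hölder in the times, with constants $M^C$ in the scaled metric. The grid conditions therefore imply quietness.

Each unit interval thus has a *forward* and a *backward* exceptional event, both depending only on the path within time $4\tau$ of it. Outside them, all its times are quiet. Their probabilities are at most $e^{-N/M^C}$, given the earlier and the later path respectively.

If $C\tau n$ intervals are exceptional, then $n$ of them have disjoint neighborhoods and are exceptional in the same direction. Successive conditioning bounds the probability of any such choice by $e^{-nN/M^C}$. The number of choices does not depend on $N$. Taking $n=M^CK$ proves the proposition. ∎

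*Proof of Proposition 10.* Assume that $G$ is regular and satisfies Lemma 11. Shift the quiet time to $0$, and put

$$
x=X_0,\qquad e=G(x),\qquad g(t)=p(1-x\cdot m_t).
$$

Write $\approx$ for equality up to $M^C\epsilon$ when $N$ is large. Here $C$ does not depend on $a$, and we take $a$ larger than $4C$. Note that $g'(t)=-\mathbf E_x\Phi_2(x,X_t)$ is bounded by $M^C$.

**Step 1: fluctuation–dissipation.** Given $X_{r'}$, the path is invariant in law under time reflection about $r'$. Quietness thus implies that reflecting both times about any $|r'|\le\tau$ changes $\Phi_i(X_s,X_{s'})$ by at most $2\epsilon$. Reflecting about $s/2$, and if necessary about $0$, gives

$$
\Phi_i(X_s,X_{s'})\approx\Phi_i(X_0,X_{|s-s'|})\qquad\text{for }|s|,|s'|\le\tau .
$$

Use quietness once more to replace each side by its conditional expectation given $X_0$. The past and future are conditionally independent copies. For $0\le s\le t\le\tau$, we obtain

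$$
\mathbf E_xG(X_t)\approx e,\qquad d\approx g(t-s),\qquad\bar d\approx g(t+s),\qquad\mathbf E_x\Phi_2(X_t,X_s)\approx-g'(t-s).
$$

Inserting $W_s=X_s-x-\int_0^sb(X_r)\,dr$ gives $\int_0^sR\approx g(t)-g(t-s)$. After an integration by parts, we may therefore replace $R$ by $g'(t-s)$ in Eqs. (B1) and (B2).

Moreover,

$$
2g(s+t)-g(2s)-g(2t)\approx p|m_s-m_t|^2\ge0 ,
$$

so $g$ is approximately midpoint-concave on $[0,2\tau]$. It is then approximately concave. To see this, subtract any chord and apply the midpoint inequality at the minimum of the difference, using the nearer endpoint. We may thus replace $g$ by its concave envelope. Equation (5) gives $g(\sqrt\epsilon)\le3\sqrt\epsilon$, and hence $g(t)\le3t+o(1)$ as $M\to\infty$.

**Step 2: a limit.** Suppose that no $\tau$ works. Then there are counterexamples with $\tau\to\infty$, with $p$ either constant or tending to infinity, and with $N$ as large as we please. Along a subsequence, $g$ converges locally uniformly to a concave, nondecreasing function on $[0,\infty)$, still denoted $g$. It satisfies $0\le g(t)\le\min(3t,p)$, because $|m_t|^2\ge0$.

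The Stieltjes integrals also converge. Equation (B1) becomes

$$
e-G(m_t)=\beta\int_0^t\big[k(g(s))-k(g(2t-s))\big]\,dg(s).
$$

With $v=g(2t)$, the right side is at most $\beta\int_0^v[k(y)-k(v)]\,dy$. By Eq. (2), this gives

$$
\Delta(m_t)\ge e-\mathcal E(g(2t)). \tag{C1}
$$

Next, differentiate $p(1-|m_t|^2)$ using Eq. (1), and insert Eq. (B2). In integrated form, the limit is

$$
g'(2t)=1-\frac{g(2t)}p+\beta J(t)-\beta\,e\,g(2t), \tag{C2}
$$

where

$$
J(t)=\beta\int_0^t\Big[k(g(s))-k(g(2t-s))+\kappa(g(s))\big(g(2t-s)-g(s)\big)\Big]\,dg(s).
$$

If $g\equiv0$, Eq. (C2) forces $e\to+\infty$ along the sequence. All three conclusions then hold by Eq. (C1), a contradiction. Otherwise, Eq. (C2) shows that $e$ has a finite limit.

**Step 3: the TAP equation.** Let $u=g(\infty)$. If $u<\infty$, then $J(t)\to\beta u(1-k(u))$ and $g'\to0$. Equation (C2) gives, with $c=1-u/p$,

$$
e=\beta(1-k(u))+\frac c{\beta u}=\mathcal E(u)+\frac{c\,(z(u)-1)^2}{\beta u}. \tag{C3}
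$$

If $u=\infty$, then $p=\infty$. Concavity gives $g'(2t)/g(2t)\to0$ and $g(2t-s)/g(2t)\to1$ for fixed $s$. Fatou's lemma gives $\liminf J(t)/g(2t)\ge\beta$, so $e\ge\beta=\mathcal E(\infty)$.

In both cases, $e\ge\mathcal E(u)\ge e_{\rm th}$, which gives (i). Letting $t\to\infty$ in Eq. (C1) gives (ii).

For (iii), suppose that $e\ge e_{\rm th}+\eta$. If $u>u_{\rm th}$, choose $t$ with $g(2t)=u_{\rm th}$. Then $\Delta(m_t)\ge\eta$ by Eq. (C1).

If $u\le u_{\rm th}$, put $\Delta_*=e-\mathcal E(u)$. Since $u\le3/2$ and $c\ge1/2$, Eq. (C3) gives $(1-z(u))^2\le3\beta\Delta_*$. Also, $\mathcal E'=\sqrt\kappa\,(z-1)$ gives $\mathcal E(u)-e_{\rm th}\le\frac32(1-z(u))$. Hence

$$
\eta\le\Delta_*+3\sqrt{\beta\Delta_*},
$$

so $\Delta_*>2\eta'$. By Eq. (C1), $\Delta(m_t)>\eta'$ for some finite $t$.

Each conclusion holds with a strict margin at a finite time, and therefore holds far enough along the sequence. This contradiction proves the proposition. ∎
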